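\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\COMP}{\textsc{Comp}\xspace}
\newcommand{\calE}{{\cal E}}
\newcommand{\calP}{{\cal P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Nearly Tight Deterministic Bounds for Online Balanced Clustering with Any Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nearly Tight Bounds for Online Balanced Clustering}
\institute{}
\maketitle

\begin{abstract}
Online balanced graph repartitioning asks to keep $n = k \cdot \ell$ nodes in
$\ell$ clusters of exactly $k$ nodes while pairs of nodes are requested one by
one. A request between two clusters costs one unit, and so does the migration of
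a node. The deterministic competitive ratio was known to lie between
$\Omega(k \cdot \ell)$ and $\min\{O(k^2 \cdot \ell^2),\, \ell \cdot 2^{O(k)}\}$.

We determine this ratio up to a factor of $n^{o(1)}$ for all $k \geq 3$ and
$\ell \geq 2$: it is $n \cdot \min\{k, \sqrt{n}\}$. For $\ell \geq k$, our bounds
match up to a factor polylogarithmic in $n$. The algorithms use no resource
augmentation, and we do not bound their running time.

The upper bounds rest on choosing a clustering that holds merges of components
in reserve, so that short linear relations turn them into the merges that are
actually requested. The lower bound is a packing instance in which resizing two
components by one node forces a global remapping.
\end{abstract}


\section{Introduction}

The \emph{online balanced graph repartitioning problem} of Avin et
al.~\cite{AvLoPS16} concerns $n$ nodes that have to be kept in $\ell$ clusters of
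exactly $k = n/\ell$ nodes. Requests arrive one at a time, and each names two
nodes. If these nodes are in different clusters, the request costs one unit.
Between requests, an algorithm may migrate nodes at one unit each, provided that
it restores the cluster sizes. The case $\ell = 2$ is known as \emph{online
bisection}.

The problem models the placement of virtual machines on fully loaded servers.
Machines that talk to each other should share a server, but the traffic is not
known in advance, and making room for one machine displaces others. The quality
of an online algorithm is measured by its competitive ratio~\cite{BorEl-98}, which
compares its cost with that of an optimal offline algorithm \OPT. The basic
question is how the best ratio depends on $k$ and $\ell$.

\subsection{Component-Based Approach}

The published algorithms for the unrestricted problem are variants of
\COMP~\cite{AvLoPS16}. This algorithm views the requests of a phase as edges and
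keeps every connected component within one cluster. The phase ends when this
becomes impossible, and by then \OPT has paid at least $1$. A phase has fewer than
$n$ merges of components, each of cost $O(n)$, which gives the ratio $O(n^2)$.

Bienkowski, B\"ohm, Kouteck\'y, Rothvo{\ss}, Sgall and Vesel\'y~\cite{BBKRSV21}
described a clustering by the numbers of components of each size and treated a
merge as a system of integer equations. With Graver bases, they showed that
remapping $2^{O(k)}$ clusters always suffices, and obtained the ratio
$\ell \cdot 2^{O(k)}$. Their description by size vectors is our starting point.

\subsection{Related Work}

Every deterministic algorithm has ratio $\Omega(k)$, already for
$\ell = 2$~\cite{AvBLPS20}. Pacut et al.~\cite{PaPaSc20,PaPaSc21} raised this to
$\Omega(k \cdot \ell)$ for $k \geq 3$. For $k = 2$, the ratio is
constant~\cite{AvBLPS20}. For online bisection, Bienkowski and
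Schmid~\cite{BieSch24} gave a randomized algorithm with ratio
$\tO(n^{23/12})$, which they later improved to $\tO(n^{7/4})$.

Much more is known about relaxed variants. If the clusters of the online
algorithm may hold $(1+\epsilon) \cdot k$ nodes for a fixed $\epsilon > 0$, the
ratio $O(k \cdot \ell \cdot \log k)$ is achievable~\cite{RajWas22}. In the
learning variant, where all requests agree with one hidden clustering, the
deterministic ratio is $\Theta(k \cdot \ell)$~\cite{PaPaSc21}, and tight bounds
are also known with augmentation~\cite{HeNeRS21,RaScZa24}. Requests restricted to
a ring admit polylogarithmic randomized ratios, again with
augmentation~\cite{BaBiET26,RaScZa23}.

\subsection{Our Contribution}

We consider deterministic algorithms for the unrestricted problem, with unit
migration cost and no augmentation. Here and below, $\tO$ and $\tOm$ hide factors
polylogarithmic in $n$. For all $k \geq 3$ and $\ell \geq 2$, we prove
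\begin{itemize}
\item an upper bound of $\tO(k^2 \cdot \ell)$ (\autoref{thm:small}),
\item an upper bound of $O(n^{3/2+\epsilon})$ for every fixed $\epsilon > 0$
(\autoref{thm:large}),
\item a lower bound of $\tOm(n \cdot \min\{k, \sqrt{n}\})$ (\autoref{thm:lower}).
\end{itemize}
Thus, the ratio is $\tilde{\Theta}(k^2 \cdot \ell)$ whenever $\ell \geq k$, and it
is $n^{3/2 \pm o(1)}$ whenever $\ell \leq k$. As for \COMP, we make no claim about
running time. If $k$ is only polylogarithmic in $n$, the hidden factors absorb the
dependency on $k$, and for constant $k$ the bound of~\cite{BBKRSV21} remains the
better one.

Our algorithms depart from \COMP in two ways. First, they keep weights on all
clusterings and end a phase as soon as a small fraction of the weight is violated.
As a result, many \emph{possible} courses of a phase fit into a single clustering.
Second, they use such a clustering to store merges that have not been requested.
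A merge of sizes $a$ and $b$ changes the size vector by $e_{a+b} - e_a - e_b$. If
this vector is a short signed sum of stored merges, a cheap remapping exists. The
main difficulty is that merges taken from different courses of a phase overlap.
For small clusters, a random choice in each cluster resolves the overlaps. Large
clusters need a different construction, which takes up the largest part of the
paper.

Several tools come from elsewhere. The weight updates follow the weighted majority
method and its shifting variants~\cite{BluBur00,HerWar98,LitWar94}. Short
relations come from the pigeonhole argument used by Eisenbrand and
Shmonin~\cite{EisShm06}. We keep many disjoint spanning sets as in sparse
connectivity certificates~\cite{NagIba92}, and we use a sampling argument in the
style of Clarkson~\cite{Clarks95}. The lower bound averages over many offline
algorithms, as in~\cite{MaMcSl90}. Exponential amplification of a small change in
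a packing appears, for other purposes, in~\cite{Migr26,BeJaLa21}.


\section{Preliminaries}

Let $V$ be the set of nodes. A mapping of $V$ to clusters is \emph{valid} if every
cluster receives $k$ nodes. It \emph{respects} a graph on $V$ if no edge joins two
clusters, and it respects a partition of $V$ if it splits no part. We write
$\dist(x,y)$ for the number of nodes on which mappings $x$ and $y$ differ. An
algorithm \ALG is $\rho$-competitive if $\ALG(I) \leq \rho \cdot \OPT(I) + \beta$
for all inputs $I$, where $\beta$ may depend on $k$ and $\ell$. Logarithms are
binary. We use two known facts.

\begin{lemma}[Negative association \cite{DubRan98}]
\label{lem:na}
Throw balls independently into bins. For each bin $i$, let $f_i$ be a
non-negative, non-increasing function of the set of balls in bin~$i$. Then
$\mathbf{E}[\prod_i f_i] \leq \prod_i \mathbf{E}[f_i]$.
\end{lemma}

\begin{lemma}[Network decomposition \cite{AwePel90,LinSak93}]
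\label{lem:cells}
The vertex set of a graph with at most $n$ vertices can be partitioned into sets
of diameter $O(\log n)$, colored with $O(\log n)$ colors, so that no edge joins
two different sets of the same color.
\end{lemma}


\section{Phases, Plans and Layers}

\subsection{Short Phases}

\begin{definition}
A \emph{$\Lambda$-family} is a non-empty set $\calE$ of graphs on $V$, closed under
taking subgraphs, such that any $\Lambda$ or fewer of its members are respected by
a common valid mapping. A \emph{scenario} is a sequence of requests whose graph is
in $\calE$. A \emph{strategy} knows $\calE$, starts in a valid mapping of its
choice, and receives a scenario online. After each request, it moves to a valid
mapping that respects all requests so far. Its \emph{cost} is the largest number
of migrations it makes on a scenario.
\end{definition}

\begin{lemma}
\label{lem:phases}
If every $\Lambda$-family has a deterministic strategy of cost at most $M$, then
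there is an $O(\Lambda \cdot (M+n) \cdot \log(\Lambda n))$-competitive
deterministic algorithm.
\end{lemma}

\begin{proof}
We keep a weight $w(x)$, initially $1$, for every valid mapping $x$. At the start
of a phase, let $\calE$ consist of the graphs that are violated by less than a
$1/\Lambda$ fraction of the weight. By the union bound, this is a
$\Lambda$-family. We follow its strategy until a request takes the graph of the
phase out of $\calE$. This request ends the phase. Apart from it, we pay only for
requests that merge two components, so the phase costs $M + O(n)$.

We then halve the weights of all mappings that violate the graph of the phase.
Afterwards, we replace every $w(y)$ by $\sum_x w(x) \cdot \theta^{\dist(x,y)}$,
where $\theta = 1/(4 \Lambda n^2)$. The first step multiplies the total weight by
at most $1 - 1/(2\Lambda)$, and the second by at most
$(1+\ell\theta)^n \leq e^{1/(4\Lambda)}$.

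Consider the weight of the current mapping of \OPT. If \OPT pays $a$ in a phase,
this weight is multiplied by at least $(\theta/2)^a$; for $a = 0$, note that it is
not halved. After $N$ phases, we thus have
$(\theta/2)^{\OPT} \leq \ell^n \cdot e^{-N/(4\Lambda)}$. Hence, $N$ is
$O(\Lambda \log(\Lambda n)) \cdot \OPT$ plus a constant.
\qed
\end{proof}

\subsection{Plans}

Our strategies manipulate sizes only. Suppose that disjoint node sets, called
\emph{items}, have to be assigned to \emph{containers}.

\begin{definition}
A \emph{plan} consists of slots and joins. A \emph{slot} has a positive size and
belongs to a container. A \emph{join} has at least two inputs of positive sizes,
and its own size is their sum. The plan is \emph{balanced} if, for every $a$, the
number of items and joins of size $a$ equals the number of slots and inputs of
size~$a$.
\end{definition}

\begin{lemma}
\label{lem:plans}
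Given a balanced plan, the items can be assigned to containers so that each
container receives the total size of its slots. If items, slots and joins of total
size $D$ are inserted or deleted and the plan stays balanced, then the assignment
has to change on at most $D$ nodes.
\end{lemma}

\begin{proof}
Match items and joins to slots and inputs of equal size. Following the matching,
an item passes through joins of increasing sizes and reaches a slot, which
determines its container. By induction on size, every join and every slot is
reached by as many nodes as its size. After a change, keep all surviving pairs and
complete the matching arbitrarily. A node keeps its route unless its item is new
or deleted, or a join or slot on its route was deleted.
\qed
\end{proof}

\subsection{Layers and Merges}
\label{sec:layers}

A list of integer vectors \emph{spans} a vector $\mu$ if $\mu$ is their combination
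with coefficients in $\{-1,0,1\}$. A \emph{layer} is a list in which no vector is
spanned by its predecessors. We also speak of layers of objects that have vectors
attached to them.

\begin{lemma}
\label{lem:layers}
A layer whose vectors have entries in $[-n,n]$ and are supported on a common set
of $s = O(n)$ coordinates has length $O(s \log n)$.
\end{lemma}

\begin{proof}
If two subsets had equal sums, the last vector of their symmetric difference would
be spanned by its predecessors. So the length $N$ satisfies
$2^N \leq (2Nn+1)^s$.
\qed
\end{proof}

The \emph{scale} of a positive integer $b$ is the power of two $s$ with
$s \leq b < 2s$. A merge of two sets of sizes $a \geq b$ has \emph{type}
$e_{a+b} - e_a - e_b$, where the $e_i$ are unit vectors. Its scale $s$ is that
of~$b$, and its \emph{class} is $(s,j)$ with $j = \lfloor (a+b)/s \rfloor$. We use
the same terms for joins with two inputs. Three observations will be needed.
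\begin{description}
\item[(M1)] The types of class $(s,j)$ are supported on at most $4s$ coordinates.
Hence, a layer of them has length $O(s \log n)$.
\item[(M2)] In a sequence of merges, those of one class create disjoint sets.
Indeed, of two nested such sets, the later one is larger by at least $s$.
\item[(M3)] If a sequence of merges involves $N$ nodes, its scales sum to at most
$N \log n$, as every node is on the smaller side at most $\log n$ times.
\end{description}

Suppose that two items merge, and that their type is spanned by a layer of joins
of the same class $(s,j)$. We \emph{serve} the merge with this layer by deleting
the joins with coefficient $1$ and duplicating those with coefficient $-1$. The
plan stays balanced. By (M1) and \autoref{lem:plans}, this operation moves
$\tO(s \cdot js)$ nodes, and so does undoing it.


\section{An Algorithm for Small Clusters}

In this section, $\Lambda = \Theta(\log^3 n)$ is a sufficiently large power of two
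and $\calE$ is a $\Lambda$-family. No component of a scenario has more than $k$
nodes, so only classes with $js \leq k$ occur. We number the merges of components
in a scenario $1, 2, \dots$, and denote their types by $\mu_1, \mu_2, \dots$

\subsection{Predicting Future Merges}

A \emph{rate} is a power of two $r$, up to the first one that is at least
$\Lambda n$. For a scenario and a rate $r$, consider the following experiment.
Sample each merge independently with probability $1/r$. Scan the sample backwards,
and keep a merge unless it is spanned by the merges of its class kept so far. By
(M1), the resulting list has $O(s \log n)$ merges of class $(s,j)$ and $\tO(k)$
merges overall. The list \emph{supports} a pair $(\tau,\mu)$ if the type $\mu$ is
spanned by the kept merges of its class with index greater than $\tau$. Let
$q(\tau,\mu,r)$ be the probability of this event.

A \emph{sketch} has $\Theta(\log n)$ such lists of indices and types for every
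rate. There are $2^{\tO(k)}$ sketches. A sketch \emph{endorses} $(\tau,\mu,r)$ if at
least half of its lists for rate $r$ support $(\tau,\mu)$. It is \emph{faithful} to
a scenario if it endorses all triples with $q \geq 2/3$ and none with $q < 1/3$.
There are polynomially many triples, so by Hoeffding's inequality every scenario
has a faithful sketch.

A rate $r$ is \emph{admissible} for class $(s,j)$ if $r \geq \Lambda k/(js)$. The
\emph{charge} $\phi_S(\tau,\mu)$ of a sketch $S$ is $1/r$ for the largest
admissible $r$ such that $S$ endorses $(\tau,\mu,r)$. It is $1$ if there is no such
rate. Note that the charge is non-decreasing in $\tau$.

\begin{lemma}
\label{lem:charge}
If $S$ is faithful to a scenario, then
$\sum_\tau \phi_S(\tau,\mu_\tau) = \tO(k)$.
\end{lemma}

\begin{proof}
The experiment keeps merge $\tau$ with probability $(1-q(\tau,\mu_\tau,r))/r$.
Hence, in class $(s,j)$, only $O(rs \log n)$ merges have $q < 2/3$, and all others
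are endorsed at rate $r$. For the smallest admissible rate, this shows that
$\tO(k/j)$ merges of the class have charge $1$. Applied to rate $2r$, it shows that
the merges of charge $1/r$ contribute $\tO(s)$, unless $r$ is the largest rate.
Merges charged at the largest rate contribute at most $1$ overall. It remains to
sum over $r$, $s$ and $j \leq k/s$.
\qed
\end{proof}

\subsection{Combining Predictions}

At any time, a sketch is \emph{live} if it is faithful to some scenario, called its
\emph{witness}, that extends the requests seen so far. Let $\eta = 1/(6\Lambda)$.

\begin{lemma}
\label{lem:combine}
Suppose that $\tau_0$ merges have occurred. Let $\phi$ be a function on types, and
suppose we have at most $2 \log n + 1$ live sketches such that every type $\mu$
satisfies $\phi_S(\tau_0,\mu) \leq \phi(\mu)$ for one of them. Then the current
components have a balanced plan, with the clusters as containers, that serves
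online any further merges whose values of $\phi$ sum to at most~$\eta$.
\end{lemma}

\begin{proof}
Fix a valid mapping that respects the witnesses of all given sketches. For every
given sketch $S$ and every rate $r$, create $\Theta(\log n)$ \emph{tickets} marked
$(S,r)$. Add blank tickets, so that there are $\Lambda$ in total. Each cluster
draws a ticket independently and uniformly. If the ticket is marked $(S,r)$, the
cluster contributes a join for each merge after $\tau_0$ that the witness of $S$
performs inside it. It also gets a slot for each final component of the witness
inside it. If the ticket is blank, its slots are the current components inside it.
This plan is balanced.

Fix a ticket marked $(S,r)$ and a class $(s,j)$ for which $r$ is admissible. We
distribute the corresponding joins into $r/\Lambda$ \emph{piles}. By (M2), the
witness has at most $k/(js) \leq r/\Lambda$ merges of this class in any cluster.
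Give those after $\tau_0$ independent uniform labels from $\{1,\dots,r\}$. In each
cluster, map the labels that occur to the piles by a uniformly random injection.
If the cluster drew the ticket, each join goes to the pile of its label.

Let $Z$ be a non-empty set of these merges in one cluster, and let $p_Z$ be the
probability that sampling them at rate $r$ gives exactly $Z$. A fixed pile receives
exactly $Z$ from this cluster with probability
$(r \cdot p_Z) \cdot (\Lambda/r) \cdot (1/\Lambda) = p_Z$. Clusters are
independent, so every pile is distributed as the sample of the experiment,
restricted to this class and to indices after $\tau_0$.

Say that a pile \emph{covers} $\mu$ if it contains a layer that spans $\mu$. If $S$
endorses $(\tau_0,\mu,r)$, then each pile covers $\mu$ with probability at least
$1/3$. Thus, with probability at least $1/5$, at least a sixth of the piles cover
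$\mu$. Given the draws, the probability that this fails is non-increasing in the
set of clusters that drew the ticket. By \autoref{lem:na}, it fails for all tickets
marked $(S,r)$ with probability less than $1/n^2$.

We can therefore fix the random choices so that every type $\mu$ with
$\phi(\mu) < 1$ has a ticket of rate $r \geq 1/\phi(\mu)$ with at least
$r/(6\Lambda) = r\eta$ piles covering it. We send each merge to the ticket of its
type. A ticket of rate $r$ receives at most $r\eta$ merges, so each of them can be
served from an unused pile.
\qed
\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}
\label{thm:small}
For all $k$ and $\ell$, there is an $\tO(k^2 \cdot \ell)$-competitive
deterministic algorithm.
\end{theorem}

\begin{proof}
By \autoref{lem:phases}, it suffices to give a strategy of cost $\tO(nk)$. It keeps
a weight, initially $1$, for every sketch, and works in rounds. In a round that
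starts after $\tau_0$ merges, let $\phi(\mu)$ be a weighted median of
$\phi_S(\tau_0,\mu)$ over the live sketches. There are at most $n^2$ types. So with
positive probability, $\lfloor 2 \log n \rfloor + 1$ live sketches drawn according
to the weights satisfy the assumption of \autoref{lem:combine}. We fix such
sketches, move to the resulting plan, and serve merges. The round ends with the
merge that brings the sum of the values $\phi$ above $\eta$. We then halve the
weight of every sketch $S$ for which the values $\phi_S(\tau_0,\mu_\tau)$ of the
round sum to at least $\eta/4$, and start the next round at once.

For each merge of the round, at least half of the live weight has
$\phi_S \geq \phi$. By averaging, at least a third of the live weight is halved.
Thus, each round multiplies the live weight by at most $5/6$. A sketch faithful to
the whole scenario is always live. By \autoref{lem:charge} and the monotonicity of
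charges, it is halved $\tO(k)$ times. As the initial weight is $2^{\tO(k)}$, there
are $\tO(k)$ rounds.

Starting a round costs at most $n$. A merge of scale $s$ costs $\tO(sk)$, which by
(M3) sums to $\tO(nk)$.
\qed
\end{proof}


\section{An Algorithm for Large Clusters}

Fix a small $\epsilon > 0$, and let $K = \lceil n^\epsilon \rceil$ and
$d = \sqrt{n}$. In this section, the factors hidden by $\tO$ may depend on
$\epsilon$, and $n$ is large enough for $K$ to exceed them. A bound such as
$\tO(1/K)$ on a number of objects thus means that there are none. We fix a
$\Lambda$-family $\calE$ with $\Lambda = \lceil K^4 d \rceil$.

The strategy is built in stages. Each stage handles some requests by permuting
nodes and passes the others on. We keep track of the remaining requests by marked
nodes, called seeds. We repeatedly reduce their number or confine them to fewer
places, until none are left.

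\subsection{Stages}

For a partition $P$ and a graph $E$, let $P \vee E$ be the partition obtained by
merging the parts of $P$ along the edges of $E$. The \emph{price} of $P$ is the
least number of members of $\calE$ in whose union every part of $P$ lies within one
connected component.

\begin{definition}[Stage]
A \emph{stage} consists of a partition $P$ of $V$ into \emph{blocks} and a
deterministic online rule. Given a scenario, the rule maintains a growing set $E$
of its requests, a growing set of nodes called \emph{seeds}, and a permutation
$\pi$ of $V$. The parts of $P \vee E$ are \emph{groups}, and groups of at least two
blocks are \emph{clumps}. After each request, every clump must contain a seed, and
$\pi$ must map every component of the scenario into a single group.

The \emph{price} of the stage is that of $P$. Its \emph{cost} is the largest total
number of changes of values of $\pi$ in a scenario.
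\end{definition}

Suppose that a stage has price at most $\Lambda$ and never has a seed. Then some
valid mapping $x$ respects $P$, all groups are blocks, and $x \circ \pi$ is a
strategy. Its cost is at most that of the stage. We construct such a stage.

Two blocks are \emph{adjacent} if they lie in one part of $P \vee F$ for some
$F \in \calE$. Distances and balls refer to this graph, and nodes are identified
with their blocks. A clump has diameter $1$, and merging two blocks at distance $R$
raises the price by at most $R$. We obtain new stages in two ways. Neither of them
increases distances or creates new seeds.

\paragraph{Coarsening.}
We may replace $P$ by a coarser partition and keep the rule. Every new clump
contains an old one, and hence a seed. Let the \emph{excess} of a clump be its size
minus the size of its largest block. The excess of a clump is at least the total
excess of any disjoint clumps from which it grew. A stage is \emph{trim} if the
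total excess of its clumps never exceeds $d$.

\begin{lemma}
\label{lem:trim}
Every stage can be made trim by coarsening. Any number of applications of this
lemma, interleaved with other coarsenings, raise the price by at most $d \log n$
in total.
\end{lemma}

\begin{proof}
While some scenario has total excess above $d$, replace $P$ by $P \vee E$. This
raises the price by at most $1$, and at least doubles the block size of more than
$d$ nodes. It can happen at most $(n \log n)/d$ times.
\qed
\end{proof}

\paragraph{Filtering.}
We choose a coarser partition $P'$, whose parts serve as containers. Online, we
\emph{forward} some clumps, one at a time. A clump that contains a forwarded clump
is forwarded too, and all other clumps are \emph{withheld}. The new set $E'$
consists of the requests of $E$ inside forwarded clumps.

We also maintain an assignment of nodes to containers in which every container
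receives as many nodes as it has. Each node of a forwarded clump must go to the
container it belongs to, and every other group must go to a single container. Such
an assignment yields a permutation that maps each group into a part of
$P' \vee E'$ and changes only where the assignment does. We compose it with~$\pi$.
The cost of the stage grows by at most the number of changes of the assignment.

Some seeds, specified below, are \emph{retained} for the new stage as soon as they
appear. In addition, a clump may be forwarded while its part of $P' \vee E'$ has no
retained seed. We then call the clump \emph{primary} and retain one of its seeds.
This ensures that every new clump has a seed. A primary clump contains no earlier
forwarded clump, so primary clumps are pairwise disjoint. Within the description of
a filtering, blocks, groups and distances are those of the stage we start from.

\begin{definition}
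A \emph{$(c,g)$-stage} labels each seed as \emph{young} or \emph{old} when it
appears. For some integer $L = \tO(1)$ and in every scenario,
\begin{itemize}
\item there are at most $Lg$ young seeds,
\item all seeds lie in at most $Lc$ balls of radius $L-1$,
\item the old seeds lie in at most $Lc/K$ balls of radius $L-1$.
\end{itemize}
\end{definition}

The clump of a seed lies in the concentric ball of radius $L$. Until
\autoref{lem:step}, we fix a $(c,g)$-stage, where $1 \leq c \leq g \leq Kd$ are
powers of~$K$, and we turn it into a $(c,g/K)$-stage. All intermediate stages are
$(c,g)$-stages with the same $L$. Let
\[
  t = Kd/g, \qquad\text{so that}\qquad ct \leq gt = Kd
  \quad\text{and}\quad d/t = g/K .
\]
A block is \emph{small} if its size is at most $t$, and \emph{big} otherwise.

When retaining a young seed, we may \emph{excuse} it in one of two ways. In each
scenario, we excuse $\tO(g/K)$ seeds \emph{by number}. The seeds excused \emph{by
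place} will lie in $\tO(c/K)$ balls of radius $\tO(1)$. Excused seeds still count
as young, and the other young seeds are \emph{pending}. Old and excused seeds are
always retained at once, so a primary clump has only pending seeds. Our goal is a
stage without pending seeds.

\subsection{Storing Merges}

\begin{lemma}
\label{lem:tokens}
At an additional price of $\tO(Kd)$ and an additional cost of $\tO(K^2 n)$, we can
obtain a stage with $\tO(Kct)$ fixed blocks, called \emph{hubs}, such that every
pending seed lies in a group with a big block or within distance $4L+1$ of a hub.
\end{lemma}

\begin{proof}
We make the stage trim and then filter it. One request may add many edges to $E$.
We process them one by one in a fixed order that grows the clumps from their seeds.
In this way, every merge of two groups creates a clump with a seed. A \emph{token}
is a pair of groups of total size at most $2t$ that are merged in some scenario.

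\emph{Construction.} Let $h = \lceil g/(Kc) \rceil$ and $\Delta = 2Lgt$; note that
$ch \leq g$. For each class $(s,j)$ with $js \leq 2t$, let
$\lambda = \lceil \Delta/(js) \rceil \geq Lg$, and create $3\lambda$ empty layers.
A token is \emph{strong} if at least $2\lambda$ layers of its class span its type,
and \emph{weak} otherwise.

Suppose that some scenario has $h$ disjoint weak tokens that lie in one ball of
radius $L$, at distance more than $2L$ from all stored tokens. We then store them
in distinct layers that do not span them, which is possible as $h \leq \lambda$.
These tokens form a \emph{bundle}. We repeat this as long as we can.

By (M1), we store $\sum_{s,j} O(\lambda s \log n) = \tO(\Delta)$ tokens, and hence
$\tO(\Delta/h) = \tO(Kct)$ bundles. All stored tokens are disjoint. In $P'$, each of
them becomes one container, at a price of $1$ per bundle. One container of each
bundle becomes a hub.

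\emph{Service.} We forward a clump when it has an old seed, has more than $2t$
nodes, or is created by a weak token. A stored token is \emph{spoiled} once it
meets a forwarded clump. The items are the groups that are not forwarded. An
unspoiled stored token $(A,B)$ contributes a slot of size $|A|+|B|$ and a join with
inputs $|A|$ and $|B|$. If $A$ or $B$ has several blocks, we add a join that
assembles it from them. Every other block outside forwarded clumps contributes a
slot of its own size in its container. This plan is balanced once we serve all
merges inside withheld clumps.

Each of these merges is strong and creates a set with a young seed. By (M2), a
class has at most $Lg \leq \lambda$ of them. All clumps lie in $Lc$ balls of radius
$L$, and each such ball meets at most one bundle. So the spoiled tokens have total
size at most $Lc \cdot h \cdot 2t \leq \Delta$, and a class has at most $\lambda$
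of them. Hence, every merge can be served with a layer of its own that has no
spoiled token. If a token of this layer gets spoiled, the merge switches to another
layer. If its clump is forwarded, we undo its service.

\emph{Cost.} Withheld clumps involve at most $Lg \cdot 2t = \Delta$ nodes over the
whole scenario. By (M3), serving their merges and undoing this costs
$\tO(\Delta t)$. A spoiled token causes at most one switch, whose cost is $\tO(t)$
times the size of the token. This also sums to $\tO(\Delta t) = \tO(K^2 n)$. All
other changes of the plan have total size $O(n)$.

\emph{Seeds.} Consider a primary clump without a big block. If it has more than
$2t$ nodes, its excess is above $t$. There are at most $d/t = g/K$ such clumps, and
we excuse their seeds by number. Otherwise, it is created by a weak token. Since
the construction has stopped, each of the $Lc$ balls contains at most $h-1$ such
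clumps at distance more than $2L$ from all stored tokens. These are at most $Lg/K$
clumps, and we excuse their seeds by number too. In the remaining case, the seed is
within distance $2L+1$ of a bundle, and hence within distance $4L+1$ of its hub.
\qed
\end{proof}

\subsection{Hosting Small Blocks}

The remaining clumps are gathered in the containers of fixed blocks. Consider a
trim $(c,g)$-stage and a set $U$ of its blocks, called \emph{hosts}. Suppose that an
online rule maintains disjoint growing sets $S_u$ of blocks, the \emph{guests} of
$u \in U$. We assume the following, where $L \leq R = \tO(1)$.
\begin{itemize}
\item Every guest of $u$ is small, is not a host, lies in a clump with a young
seed, and is within distance $R$ of $u$.
\item For every scenario, there are $\gamma$ members of $\calE$ that, together with
$P$, connect all hosts to their guests.
\end{itemize}

\begin{lemma}
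\label{lem:hosting}
For every $f > 0$, there is a filtering of additional price
$\tO(K^2 d + \gamma |U|/f)$ and additional cost $\tO(K^2 n)$ with the following
properties. The container of each host $u$ includes a fixed set $B_u$ of blocks,
its \emph{bag}, each of which is a guest of $u$ in some scenario. A host $u$ is
\emph{open} until one of the following holds:
\begin{enumerate}
\item it is \emph{exhausted}, which happens to fewer than $f$ hosts in a scenario;
\item it is \emph{bankrupt}, and the bankrupt hosts of a scenario lie in
$\tO(c/K)$ balls of radius $\tO(1)$;
\item its bag shares a block with another bag;
\item a forwarded clump contains a block of $B_u \setminus S_u$.
\end{enumerate}
A clump is withheld exactly when it contains no forwarded clump and its blocks
belong to $\{u\} \cup S_u$ for an open host $u$.
\end{lemma}

\begin{proof}
Initially, every block has a slot of its size in its container, and there are no
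joins. To make room for a guest, a host replaces some slots of its bag by other
slots of the same total size. This unbalances the plan, and banks located elsewhere
make the opposite change. We use many banks, as clumps with old seeds may ruin some
of them.

Let $v = d + Lgt = \tO(Kd)$. As the stage is trim, the small blocks in clumps with
young seeds have total size at most $v$. Let $\nu = O(\log n)$ bound the length of
a layer of integers from $[1,n]$. Let $f' = f/\Theta(\log^2 n)$, with a
sufficiently large constant.

\emph{Banks.} Apply \autoref{lem:cells} to the graph that joins blocks within
distance $4R$. This partitions the blocks into \emph{cells} of diameter $\tO(1)$,
and every ball of radius $2R$ meets $O(\log n)$ cells. There are $G \leq n^2$
banks, with $G$ fixed below. Every cell subscribes to at most
$D = \lceil 5 \log n \rceil$ banks, so that
\begin{equation}
\label{eq:expander}
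\text{any $b \leq G/2$ banks contain all subscriptions of at most $b$ cells.}
\end{equation}
Such subscriptions exist, as $D$ uniformly random choices per cell violate
\eqref{eq:expander} with probability at most
$\sum_{b \geq 1} G^b \, n^{b+1} \, 2^{-D(b+1)} < 1$. The banks of a host are those
of its cell. For every scale $s \leq t$, each bank has
$\lambda_s = \lceil (D+1) v K/(cs) \rceil$ layers.

A \emph{trade} of scale $s$ at host $u$ is a pair $(X,Y)$ of disjoint sets of at
most $\nu+1$ blocks each, with equal total sizes. Its blocks must be small
non-hosts within distance $R$ of $u$, with sizes of scale $s$. Its vector is
$\sum_{B \in Y} e_{|B|} - \sum_{B \in X} e_{|B|}$. To \emph{execute} the trade in a
container is to replace the slots of $X$ by slots with the sizes of $Y$.

Suppose that a trade at some host $u$ has no deposited block, and that some layer
of its scale in a bank of $u$ does not span it. We then \emph{deposit} the trade in
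this layer and merge its blocks into one container, at a price of $\tO(1)$. There,
it can be executed in either direction. We repeat this as long as we can. In the
end, every trade at $u$ without deposited blocks is spanned by all layers of its
scale in all banks of $u$.

The \emph{load} of a bank at scale $s$ counts two kinds of blocks of that scale:
the guests of its subscribing hosts, and its deposited blocks that lie in clumps
with young seeds. A bank \emph{fails} when its load at some scale $s$ exceeds
$\lambda_s$, or when a clump with an old seed meets one of its deposits. The loads
at scale $s$ sum to at most $(D+1) v/s$, so the first event happens to at most
$c/K$ banks per scale. If a ball of radius $L$ meets a trade deposited at $u$, then
$u$ is within distance $2R$ of its center. So the second event happens to
$O(D \log n) \cdot Lc/K$ banks.

Thus, at most $\beta = \tO(c/K)$ banks fail, and $\beta$ does not depend on $G$. We
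set $G = \lceil 2\beta \rceil$. A host is \emph{bankrupt} when all its banks have
failed. By \eqref{eq:expander}, the bankrupt hosts lie in at most $\beta$ cells. By
\autoref{lem:layers}, the number of deposits is
$G \cdot \sum_s \tO(\lambda_s s) = \tO(Kv + ct) = \tO(K^2 d)$.

\emph{Deposited guests.} We repeat the following two steps, giving priority to the
first.
\begin{itemize}
\item If a host whose container holds a deposit has, in some scenario, a deposited
guest in another container, we merge these two containers. The price is $R$, and
the number of containers with deposits drops.
\item If, in some scenario, at least $f'$ hosts have a deposited guest in another
container, we merge each of them with such a guest. The price is $\gamma$, and each
host takes part in this step at most once.
\end{itemize}
The total price is $\tO(K^2 d + \gamma |U|/f)$. Afterwards, fewer than $f'$ hosts of
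any scenario get a deposited guest outside their container. We declare them
exhausted when this happens.

\emph{Bags.} In this part, we consider only guests that are not deposited, and we
treat each scale separately. We go through the powers of two $r$, from the first
one above $n$ down to $1$. At level $r$, every host has $3r$ layers of blocks,
where the vector of a block is its size. A guest is \emph{settled} at level $r$ if
it belongs to one of these layers or at least $2r$ of them span its size.

Suppose that, in some scenario, at least $f'$ hosts each have $r$ guests that are
not settled at any level $r' \geq r$. For each such host, we append these $r$
guests to distinct layers of level $r$ that do not span them. They become part of
its bag and its container. The price is $\gamma$, and a host takes part at most
$3\nu$ times per level and scale. We repeat this as long as we can before moving to
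the next level. The total price is $\tO(\gamma |U|/f)$.

Online, we declare a host exhausted when, for some scale and some $r$, it has $r$
guests that are not settled at any level $r' \geq r$. This happens to fewer than
$f'$ hosts per level and scale. Altogether, fewer than $f$ hosts are exhausted.

\emph{Service.} Let $u$ be open, and fix a scale. Every guest of $u$ that is not
deposited has a \emph{level}, namely the largest $r$ at which it is settled. Fewer
than $2r$ guests have level $r$. A guest that lies in a layer of level $r$ has
level exactly~$r$, as it was not settled above $r$ when we appended it. Hence, each
guest $B \notin B_u$ of level $r$ can hold a layer of its own that spans $|B|$ and
contains no guest of $u$. If a block of this layer later becomes a guest of $u$,
then $B$ switches to another layer.

The layer gives a trade $(X,Y)$ at $u$ with $B \in Y$, whose other blocks belong to
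the layer. We execute it in the container of $u$, which creates a slot for $B$. The
trade has no deposited block. In a bank of $u$ that has not failed, $B$ holds a
layer of its own in which no block lies in a clump. Such a layer exists, as the
load is at most $\lambda_s$. It spans the vector of the trade, so executing some of
its deposits in suitable directions restores the balance. The guest switches to
another layer or bank when a clump meets this layer or the bank fails. When $u$
ceases to be open, we undo all executions made for its guests.

We now place each block of a forwarded clump in its own container, and each block
of a withheld clump in the container of its host. The slots for this exist. Indeed,
the only slots we have removed are of two kinds: those of deposited blocks outside
all clumps, and those of blocks in $B_u \setminus S_u$ for open $u$. By
condition~4, none of them belongs to a forwarded clump. In a withheld clump at $u$,
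the host, its deposited guests and its guests in $B_u$ use their original slots.
These lie in the container of $u$ and, by condition~3, no other host has removed
them. Every other guest uses the slot created for it. The blocks outside clumps are
the items of the remaining plan, which is balanced.

\emph{Cost.} Every block is placed in this way at most twice, at a total cost of
$O(n)$. Each switch is caused by a new guest, by a deposited block that enters a
clump with a young seed, or by the failure of one of the $D$ banks of a guest. So
at scale $s$ we serve, switch or undo $\tO(v/s)$ times. Each time, we execute
$\tO(s)$ trades of size $\tO(s)$. By \autoref{lem:plans}, the total cost is
$\tO(n + vt) = \tO(K^2 n)$.
\qed
\end{proof}

\subsection{Removing Pending Seeds}

\begin{lemma}
\label{lem:step}
A $(c,g)$-stage can be turned into a $(c,g/K)$-stage without creating new seeds, at
an additional price of $\tO(K^3 d)$ and an additional cost of $\tO(K^2 n)$.
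\end{lemma}

\begin{proof}
We apply \autoref{lem:tokens}, and then we use first the hubs and next the big
blocks as hosts. When we coarsen a stage, hubs and hosts are replaced by the blocks
that contain them.

\emph{Hubs.} Let $R = 4L+2$. We alternate between trimming the stage and merging
two hubs within distance $2R+1$, until the stage is trim and there are no such
hubs. The price is $\tO(d + Kct)$. We apply \autoref{lem:hosting} with the hubs as
hosts and $f = c/K$. The guests of $u$ are all small non-hubs within distance $R$
of $u$ that lie in clumps with young seeds. A clump contains guests of at most one
hub, and so we can take $\gamma = 1 + RLg$. The price is
\[
  \tO\bigl(K^2 d + g \cdot Kct \cdot K/c\bigr) = \tO(K^3 d).
\]

A primary clump without a big block lies within distance $R$ of a hub $u$. Its
blocks belong to $\{u\} \cup S_u$, and hence $u$ is not open. Condition~3 does not
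occur, as the hubs are far apart. Under condition~4, the forwarded clump has no
young seed, since otherwise its block in $B_u$ would be a guest. It therefore has
an old seed within distance $R+1$ of $u$. Under each of the conditions 1, 2 and~4,
the hub thus lies in one of $\tO(c/K)$ balls of radius $\tO(1)$. We excuse the seed
by place. Now every pending seed lies in a group with a big block.

\emph{Big blocks.} We maintain a set $U$ of big blocks such that the group of every
pending seed contains one of them. Initially, $U$ consists of all big blocks, and
$|U| \leq n/t$. We trim the stage and apply \autoref{lem:hosting} with $R = L$ and
$f = g/K$. As long as the group of $u \in U$ has a young seed and no other big
block, all its other blocks become guests of $u$. We can take $\gamma = 1$, and the
price is $\tO(K^2 d + (n/t) \cdot K/g) = \tO(K^2 d)$.

Every primary clump contains a host $u$. At most $d/t = g/K$ of them contain a
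second big block, and we excuse their seeds by number. For any other primary clump,
$u$ is not open. If $u$ is exhausted, we excuse the seed by number, and if it is
bankrupt, by place. Condition~4 cannot hold: the container of $u$ would meet an
earlier forwarded clump, and our clump would not be primary. Under condition~3, the
seed stays pending, and the container of $u$ holds at least two hosts. We take all
such containers as the new set $U$, which is at most half as large. After
$O(\log n)$ repetitions, $U$ is empty and no seed is pending.

Finally, we label the seeds excused by place as old. The young seeds are now those
excused by number. This is a $(c,g/K)$-stage, with a larger $L = \tO(1)$.
\qed
\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}
\label{thm:large}
For every fixed $\epsilon > 0$ and all $k$ and $\ell$, there is an
$O(n^{3/2+\epsilon})$-competitive deterministic algorithm.
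\end{theorem}

\begin{proof}
Start with singleton blocks, let $E$ contain all requests, and let $\pi$ be the
identity. Coarsen the partition as in \autoref{lem:trim}. Now at most $d$ requests
of a scenario merge two groups, and we make one endpoint of each a young seed. This
is a $(g_0,g_0)$-stage, where $g_0$ is the power of $K$ in $[d,Kd)$.

For $c \geq 1$, repeated use of \autoref{lem:step} turns a $(c,g_0)$-stage into a
$(c,c/K)$-stage. Its seeds, young and old, lie in $\tO(c/K)$ balls of radius
$\tO(1)$, and there are at most $d$ of them. Labeling them all as young gives a
$(c/K,g_0)$-stage. After $O(1/\epsilon^2)$ applications of \autoref{lem:step}, we
reach a $(1/K,g_0)$-stage, which has no seeds.

The number of applications is constant, so all hidden factors stay
polylogarithmic. The final stage has price $\tO(K^3 d) \leq \Lambda$ and cost
$\tO(K^2 n)$. By \autoref{lem:phases}, we obtain the ratio $\tO(K^6 n^{3/2})$. It
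remains to rescale $\epsilon$ and to use \COMP when $n$ is below a constant.
\qed
\end{proof}


\section{Lower Bound}

Let $b = \lceil \log n \rceil$. We assume for now that $k \geq b^C$ for a
sufficiently large constant~$C$. We construct a partition $\calP$ of the nodes into
\emph{pieces}, among them $m = \tOm(\min\{k,\sqrt{n}\})$ pairs $(X_i,Y_i)$. Every
packing of the pieces singles out one pair and separates it. Changing this pair
requires moving $\tOm(n)$ nodes.

\subsection{Constructing the Pieces}

Let $m = 2^h \geq 2$, to be fixed below. Let $D \geq 0$ be the largest integer with
$2h(2^D-1) \leq (\ell-2)/2$. Then $2^D = \tOm(\ell)$.

\paragraph{Frames and wires.}
There are $\ell$ pieces called \emph{frames}. Two of them are $F_+$ and $F_-$. For
each bit $j \in \{0,\dots,h-1\}$, side $\sigma \in \{+,-\}$ and level
$r \in \{1,\dots,D\}$, there are $2^{r-1}$ frames called \emph{gates} of kind
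$(j,\sigma,r)$. The remaining frames and $F_-$ are \emph{stores}. There are at least
$\ell/2$ stores.

Frames have \emph{ports} on \emph{wires}. The wires are $e(j,\sigma,r)$ for
$0 \leq r \leq D$ and $f(j,r)$ for $1 \leq r \leq D$, where $e(j,+,D)$ and
$e(j,-,D)$ are the same wire. The frame $F_\sigma$ has one port on $e(j,\sigma,0)$
for each $j$. A gate of kind $(j,\sigma,r)$ has one port on $e(j,\sigma,r-1)$, two
on $e(j,\sigma,r)$, and one on $f(j,r)$. Thus, every wire connects two kinds of
frames, which have equally many ports on it.

There are $O(b^2)$ wires. We give them positive integer \emph{tags} with two
properties. First, a sum of four tags determines the multiset of the four wires.
Second, the tags of the $h$ wires $e(j,+,0)$ sum to less than any other tag. When
tags are chosen one by one, the first property excludes $O(b^{14})$ values each
time. So all tags can be at most some $T = O(b^{16})$ that depends only on $b$.

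\paragraph{Sizes.}
Let
\[
  \Phi = 2 \lfloor k/8 \rfloor, \quad Q = 2 \lfloor k/(100b) \rfloor, \quad
  M = 16bm, \quad Z = 4bM(T+1).
\]
We take for $m$ the largest power of two with
$m \leq (\ell/2) \cdot \lfloor Q/(48Z) \rfloor$. Since $Z = \tO(m)$, we have
$m = \tOm(\min\{k,\sqrt{n}\})$. Besides the frames, there are the following pieces.
\begin{itemize}
\item There are $\ell$ \emph{fillers} of size $\Phi$.
\item For $0 \leq i < m$, there are pieces $X_i$ and $Y_i$ of sizes $4Z-2i$ and
$8Z+2i$.
\item A wire with tag $\tau$ and $2N$ ports has $N$ \emph{light} pieces of size
$Q + M\tau$ and $N$ \emph{heavy} pieces. A heavy piece is larger than a light one by
$2 \cdot 2^j$ on a wire $e(j,\cdot,\cdot)$, and by $6 \cdot 2^j$ on a wire
$f(j,\cdot)$. We call this amount its \emph{surplus}.
\end{itemize}
Any $p \leq 4b$ wire pieces have total size between $pQ$ and $pQ+Z$, and total
surplus less than $M$.

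A frame has size $k - \Phi$ minus its \emph{room}, defined as follows.
\begin{itemize}
\item The room of a gate is the total size of light pieces for its ports, plus
$6 \cdot 2^j$.
\item The room of $F_+$ is the total size of light pieces for its ports, plus $4Z$.
\item The room of $F_-$ is the total size of heavy pieces for its ports, plus $8Z$,
plus its storage.
\item The room of any other store is its storage.
\end{itemize}
The \emph{storage} of a store is a multiple of $12Z$ and is at most $Q/4$. The
storages sum to $12Z(m-1)$, which is possible by the choice of $m$. A frame with
$p$ ports has room less than $(p+1)Q$, and this is less than $\Phi$. In particular,
every frame has more than $k/2$ nodes.

\paragraph{Intended packings.}
A gate is \emph{on} if it holds heavy pieces for its three ports on $e$-wires and a
light piece for its port on the $f$-wire. It is \emph{off} in the opposite case.
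Both choices fill its room exactly.

For $0 \leq i < m$, \emph{packing $i$} puts one frame and one filler in every
cluster. The frame $F_+$ holds $X_i$, heavy pieces for the bits set in $i$, and
light pieces for the other bits. The frame $F_-$ holds $Y_i$ and makes the opposite
choices. On each side, the gate of level $1$ takes the remaining piece of
$e(j,\sigma,0)$, and the levels alternate between on and off. The two sides then
have opposite states on every level, so all wire pieces are used. The other $m-1$
pairs fill the storage, each within one cluster. All clusters are exactly full.
Hence, the sizes sum to $n$ and define a partition $\calP$ of $V$.

\subsection{Analyzing the Packings}

\begin{lemma}
\label{lem:rigid}
In every valid mapping that respects $\calP$, the cluster of $F_+$ contains exactly
one piece $X_i$ and no piece $Y_{i'}$. Call $i$ the \emph{index} of the mapping.
Two such mappings with different indices differ on at least $2^D Q = \tOm(n)$
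nodes.
\end{lemma}

\begin{proof}
Each cluster has exactly one frame. It has at most one filler, and hence exactly
one. A frame with $p$ ports holds at most $p$ wire pieces. There are as many wire
pieces as ports, so it holds exactly $p$.

The four wire pieces of a gate leave at most $Z$ of its room, which is too little
for any other piece. So they fill it exactly. Surpluses are less than $M$, and
therefore both the tags and the surpluses have the intended sums. The tags force
the intended wires, and the surpluses force the gate to be on or off.

The wire pieces of $F_+$ leave between $3Z$ and $5Z$ of its room. This can be
filled only by a single piece $X_i$. It follows that their tags have the intended
sum and that their surpluses sum to $2i$. By the second property of tags, they all
come from the wires $e(j,+,0)$.

If $D \geq 1$, each of these wires has only one piece that its gate of level $1$
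does not use. So $F_+$ holds one piece of each, and the heavy ones correspond to
the bits of $i$. Bit $j$ determines the state of the gate of kind $(j,+,1)$. If all
gates of kind $(j,+,r)$ have the same state, they use all heavy or all light pieces
of $e(j,+,r)$. All gates of kind $(j,+,r+1)$ then have the opposite state.

Now take two mappings whose indices differ in bit $j$. The frame $F_+$ and the
$2^D-1$ gates of kinds $(j,+,\cdot)$ hold different sets of wire pieces in the two
mappings. For each of these $2^D$ frames, either the frame changed its cluster or a
wire piece entered its cluster. These $2^D$ pieces are distinct, and each has at
least $Q$ nodes.
\qed
\end{proof}

Fix a node $z_i \in X_i$, and let $\calP_i$ arise from $\calP$ by moving $z_i$ from
$X_i$ to $Y_i$.

\begin{lemma}
\label{lem:parity}
A valid mapping that respects $\calP_i$ also respects $\calP$, and its index is
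not~$i$.
\end{lemma}

\begin{proof}
Each cluster has one frame, which leaves an even number of places. Among the other
pieces, only the two modified ones have odd size. They must share a cluster, and
the claim follows from \autoref{lem:rigid}.
\qed
\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}
\label{thm:lower}
For all $k \geq 3$ and $\ell \geq 2$, every deterministic algorithm has competitive
ratio $\tOm(n \cdot \min\{k,\sqrt{n}\})$.
\end{theorem}

\begin{proof}
For $k < b^C$, this follows from the bound
$\Omega(k \cdot \ell)$ of~\cite{PaPaSc20,PaPaSc21}. Otherwise, the adversary keeps
a current partition $\calP_a$. Before each request, if the mapping of \ALG respects
$\calP_a$, the adversary \emph{switches} $a$ to the index of this mapping. By
\autoref{lem:parity}, \ALG now splits a piece of $\calP_a$. The adversary requests
two separated nodes of this piece.

At consecutive switches, \ALG has mappings with different indices. By
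\autoref{lem:rigid}, after $N$ requests and $S$ switches,
\[
  \ALG \geq N + (S-1) \cdot 2^D Q .
\]

We compare this with $m \ell \Phi$ offline algorithms, one for each $i < m$ and
each node $v$ of a filler. Algorithm $(i,v)$ uses packing $i$, with the filler of
$v$ in the cluster of $F_-$. This mapping respects $\calP_a$ for all $a \neq i$.
While $a = i$, the algorithm keeps $z_i$ and $v$ swapped. It then pays only for
requests that involve $v$.

Apart from the initial moves, these algorithms together pay at most $2$ per request
and $4 \ell \Phi$ per switch. Up to an additive constant, \OPT therefore pays at
most $2N/(m\ell\Phi) + 4S/m$. As $N$ is arbitrary, the ratio of \ALG is at least
$m \cdot \min\{\ell\Phi/2,\; 2^D Q/4\} = \tOm(mn)$.
\qed
\end{proof}

Together, Theorems~\ref{thm:small}, \ref{thm:large} and~\ref{thm:lower} cover the
whole range of parameters.

\begin{theorem}
For all $k \geq 3$ and $\ell \geq 2$, the optimal deterministic competitive ratio
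of online balanced graph repartitioning is
$n^{1 \pm o(1)} \cdot \min\{k,\sqrt{n}\}$, where $n = k \cdot \ell$. For
$\ell \geq k$, it is $k^2 \cdot \ell$ up to a factor polylogarithmic in $n$.
\end{theorem}


\end{document}
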